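\documentclass[preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\AoI}{\overline{\Delta}}

\begin{document}

\begin{frontmatter}
\title{A Short Proof of the Approximation Guarantees for Age of Information in UAV Grid Patrols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A single unmanned aerial vehicle (UAV) patrols a connected graph at unit speed, aiming to minimize the time-average Age of Information (AoI) integrated over the edges. Wang and Xu showed that two schemes, one duplicating every edge and the other following a Chinese postman tour, have approximation ratio 2. They also gave finer ratios in terms of the length of the edges traversed once per period. We give a short, self-contained proof of all these ratios. The proof follows one location through time and uses the familiar fact that a gap of length $g$ between two visits accumulates age $g^2/2$. It needs no virtual routes, no cases for the direction of travel, and no optimization over edge lengths. An example shows that the constant 2 is best possible for the duplicated edge scheme when its Eulerian cycle is chosen arbitrarily.
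\end{abstract}
\end{frontmatter}

\section{Introduction}

An unmanned aerial vehicle (UAV) that inspects power lines, roads, or pipelines learns the state of a location only when it flies over it. The Age of Information (AoI) \cite{kaul} of the location, which here is the time since that last happened, measures how outdated this knowledge is. Because damage can occur anywhere along a line, a patrol should keep the age low on all the edges of the network.

Wang and Xu \cite{wangxu} formulated this routing problem and proved that two polynomial-time schemes approximate the minimum time-average AoI within a factor of 2. Their analysis first integrates the age along an edge at a fixed time. The resulting profile depends on whether successive traversals have the same direction, so they evaluate the cases separately. They then compare a route with four kinds of virtual routes, and control a remaining cubic term by a Lagrangian optimization over the edge lengths. Altogether, their Theorems 1 and 2 rest on seven lemmas, two of which are proved in appendices. We know of no other proof of these theorems.

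Studies with finitely many information sources commonly work with the gaps between updates of one source. Computing the average age from the area under a sawtooth curve is standard; see Kaul et al.\ \cite{kaul}. Ammar and Wong \cite{ammar} used squared gaps and convexity to bound waiting times in broadcast cycles. Tripathi et al.\ \cite{tripathi} analyzed the AoI of the nodes of a graph through return times, and obtained a general lower bound and a factor-2 guarantee for equally weighted nodes. Tadrous \cite{tadrous} summed over cyclic gaps to evaluate data mules deployed along an Euler tour. In network search games, the value is known to lie between half the length of the network and half the length of a postman tour \cite[Theorem 3.19]{alperngal} (see also \cite{lidbetter}), and the same two quantities give the factor 2 below.

The gap method is therefore not ours, and the schemes and their bounds are due to \cite{wangxu}. Our observation is that the method, applied to each point of an edge, yields every bound that the two theorems need. The contributions are the following.
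\begin{itemize}
\item \emph{(A short proof):} We prove Theorems 1 and 2 of \cite{wangxu}, including the refined ratios and the comparison with non-periodic policies, from two brief lemmas. Each lemma adds up areas of triangles and uses the nonnegativity of a square.
\item \emph{(Exact formula and tightness):} The proof gives an identity for the AoI of any route that traverses each edge once or twice per period. With it, we show that the duplicated edge scheme can return routes with ratio arbitrarily close to 2.
\end{itemize}

Section \ref{sec:problem} describes the model and bounds the AoI of an arbitrary policy. Section \ref{sec:schemes} treats periodic routes and proves the two theorems. Section \ref{sec:conclusions} concludes.

\section{The AoI-Minimization Problem}\label{sec:problem}

We use the model of \cite{wangxu}. Let $\G=(V,E)$ be a finite connected simple graph with positive edge lengths. We write $l(A)$ for the total length of an edge set $A$ and put $L=l(E)>0$. The symbol $\int_A dx$ denotes integration with respect to length over the points on the edges of $A$. Nodes have measure zero, so a \emph{location} $x$ always means an interior point of an edge.

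A \emph{policy} is an infinite walk in $\G$, flown at unit speed without stopping and without turning inside an edge. Let $\F$ be the set of all policies. The \emph{age} $\Delta(x,t)\ge 0$ is reset to zero whenever the UAV visits $x$, and otherwise grows at unit rate. We take the total initial age $\int_E\Delta(x,0)\,dx$ to be finite.\footnote{This serves only to make the start of the patrol negligible, as it is in \cite{wangxu}, where a route is evaluated over one steady-state period. For arbitrary initial ages, start the clock once every edge has been traversed. All ages are then bounded.} The time-average AoI of $\psi\in\F$ and its optimal value are
\begin{equation}\label{eq:def}
\AoI(\G;\psi)=\liminf_{T\to\infty}\frac1T\int_0^T\!\!\int_E\Delta(x,t)\,dx\,dt,
\qquad
\AoI^{*}(\G)=\inf_{\psi\in\F}\AoI(\G;\psi).
\end{equation}
With this definition, we need not assume that the limit exists or that an optimal policy does.

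Since $\Delta\ge0$, we may integrate over $t$ first. If $x$ is not visited during the time interval $(s,s+g)$, then
\begin{equation}\label{eq:triangle}
\int_s^{s+g}\Delta(x,t)\,dt\;\ge\;\int_s^{s+g}(t-s)\,dt=\frac{g^2}{2},
\end{equation}
with equality if $x$ is visited at time $s$. We first use this to recover the lower bound in \cite[Lemma 1]{wangxu}, by a continuous form of the usual convexity argument (cf.\ \cite{ammar,tripathi}).

\begin{lem}\label{lem:all}
Every policy $\psi\in\F$ satisfies $\AoI(\G;\psi)\ge\frac12L^2$.
\end{lem}

\begin{proof}
Let $n(x)$ be the number of visits to $x$ during $(0,T)$. Then $\int_E n(x)\,dx$ is the distance flown, which is $T$. The visits to $x$ cut $[0,T]$ into $n(x)+1$ intervals. By \eqref{eq:triangle} and $(g-L)^2\ge0$, an interval of length $g$ accumulates age at least $Lg-\frac12L^2$. Summing over the intervals and integrating over $x$ gives
\[
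\int_E\int_0^T\Delta(x,t)\,dt\,dx
\ge\int_E\Big(LT-\tfrac12L^2\big(n(x)+1\big)\Big)dx
=\tfrac12L^2(T-L).
\]
Divide by $T$ and let $T\to\infty$.
\end{proof}

\section{Approximation Schemes}\label{sec:schemes}

Section \ref{subsec:routes} defines the periodic policies that both schemes produce, and Section \ref{subsec:bounds} bounds their AoI from both sides. The approximation ratios follow in Sections \ref{subsec:dup} and \ref{subsec:cpp}.

\subsection{Routes and the Policy Set $\F_1$}\label{subsec:routes}

\begin{defn}
A \emph{route} is a closed walk in $\G$, identified with the policy that repeats it forever. The set $\F_1\subset\F$ consists of the routes that traverse every edge either once or twice.
\end{defn}

For $R\in\F_1$, let $E_i$ be the set of edges traversed $i$ times, and put $L_i=l(E_i)$. Then $L=L_1+L_2$, and the period of $R$ is
\[
P=L_1+2L_2=2L-L_1.
\]
The set $\F_1$ is finite, and it is nonempty by the construction in Section \ref{subsec:dup}. We let $R_1^*$ be any route of minimum AoI in $\F_1$, and $L_1^*$ the total length of the edges that it traverses once.

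\subsection{Lower and Upper Bounds of AoI in $\F_1$}\label{subsec:bounds}

The next lemma gives the bounds of \cite[Lemmas 5 and 8]{wangxu}, written with $L_2=L-L_1$.

\begin{lem}\label{lem:route}
Every route $R\in\F_1$ satisfies
\[
\tfrac12L^2+\tfrac14L_1(L-L_1)\;\le\;\AoI(\G;R)\;\le\;L^2-\tfrac12LL_1.
\]
\end{lem}

\begin{proof}
The first period contributes a finite amount to the integral in \eqref{eq:def}, and afterwards all ages are $P$-periodic. Hence the time average converges to $\int_E a(x)\,dx$, where $a(x)$ is the mean age of $x$ over any later interval of length $P$.

Start this interval at a visit to $x$. If $x$ lies on $E_1$, the interval is a single gap between visits, so \eqref{eq:triangle} gives $a(x)=P/2$. If $x$ lies on $E_2$, it consists of two gaps, of lengths $g=g(x)$ and $P-g$, so
\[
a(x)=\frac{g^2+(P-g)^2}{2P}=\frac P2-\frac{g(P-g)}{P}.
\]
Integrating over $x$, we obtain
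\begin{equation}\label{eq:exact}
\AoI(\G;R)=\frac{LP}{2}-\frac1P\int_{E_2}g(x)\big(P-g(x)\big)\,dx.
\end{equation}
Since $0\le g(P-g)\le P^2/4$, this is at most $\frac12LP=L^2-\frac12LL_1$ and at least
\[
\tfrac12LP-\tfrac14L_2P=\tfrac14(2L-L_1)(L+L_1)=\tfrac12L^2+\tfrac14L_1(L-L_1).\qedhere
\]
\end{proof}

In particular, if $\G$ has an Eulerian cycle, that route has $L_1=L$ and AoI $\frac12L^2$. It is therefore optimal by Lemma \ref{lem:all}.

\subsection{The Duplicated Edge Scheme}\label{subsec:dup}

By the Euler--Hierholzer theorem, a connected multigraph with all degrees even has an Eulerian cycle, and one can be found in polynomial time (see \cite{edmonds}). The first scheme of \cite{wangxu} replaces each edge of $\G$ by two copies, which makes all degrees even, and returns any Eulerian cycle of the resulting multigraph. Let $\F_2$ be the set of routes obtainable in this way.

\begin{thm}[{\cite[Theorem 1]{wangxu}}]\label{thm:dup}
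Every route $R_2\in\F_2$ satisfies
\[
\frac{\AoI(\G;R_2)}{\AoI(\G;R_1^*)}\le\frac{L^2}{\frac12L^2+\frac14L_1^*(L-L_1^*)}\le2
\qquad\text{and}\qquad
\frac{\AoI(\G;R_2)}{\AoI^{*}(\G)}\le2.
\]
\end{thm}

\begin{proof}
The route $R_2$ lies in $\F_1$ and has $L_1=0$, so $\AoI(\G;R_2)\le L^2$ by Lemma \ref{lem:route}. For the denominators, Lemmas \ref{lem:route} and \ref{lem:all} give, respectively,
\begin{equation}\label{eq:denominators}
\AoI(\G;R_1^*)\ge\tfrac12L^2+\tfrac14L_1^*(L-L_1^*)\ge\tfrac12L^2,
\qquad
\AoI^{*}(\G)\ge\tfrac12L^2.
\end{equation}
Dividing proves the theorem.
\end{proof}

The following example shows that no constant smaller than 2 holds for all graphs and all routes in $\F_2$, against either benchmark.

\begin{example}
Let $\G$ consist of $m$ triangles with unit edges that share one node. This graph is Eulerian with $L=3m$, so $\AoI(\G;R_1^*)=\AoI^*(\G)=\frac92m^2$. Let $R_2$ circle each triangle twice in the same direction before moving to the next. Then $P=6m$, and every location has gaps $3$ and $6m-3$. Equation \eqref{eq:exact} gives $\AoI(\G;R_2)=9m^2-9m+\frac92$. Both ratios thus equal $2-\frac2m+\frac1{m^2}$, which tends to 2.
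\end{example}

\subsection{The Scheme Based on the Chinese Postman Problem (CPP)}\label{subsec:cpp}

The second scheme of \cite{wangxu} adds copies of edges of $\G$, of minimum total length, so that all degrees become even. Edmonds and Johnson \cite{edmonds} showed that such copies can be found in polynomial time. The scheme returns any Eulerian cycle of the resulting multigraph. Let $\F_3$ be the set of routes obtainable in this way.

\begin{thm}[{\cite[Theorem 2]{wangxu}}]\label{thm:cpp}
Let $R_3\in\F_3$, and let $L_1$ be the total length of the edges that $R_3$ traverses once. Then
\[
\frac{\AoI(\G;R_3)}{\AoI(\G;R_1^*)}\le\frac{L^2-\frac12LL_1}{\frac12L^2+\frac14L_1^*(L-L_1^*)}\le2
\]
and
\[
\frac{\AoI(\G;R_3)}{\AoI^{*}(\G)}\le\frac{L^2-\frac12LL_1}{\frac12L^2}\le2.
\]
\end{thm}

\begin{proof}
At most one copy of each edge is added, since removing two added copies would keep all degrees even and reduce the length. Hence $R_3\in\F_1$, and Lemma \ref{lem:route} gives $\AoI(\G;R_3)\le L^2-\frac12LL_1\le L^2$. Divide by the bounds in \eqref{eq:denominators}.
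\end{proof}

The heuristic of \cite[Section 4]{wangxu} is a rule for choosing an Eulerian cycle in the same multigraph, so Theorem \ref{thm:cpp} covers it as well.

\section{Conclusions and Future Research}\label{sec:conclusions}

We have derived the approximation guarantees of Wang and Xu by integrating over time before integrating over the graph. Every policy has AoI at least $L^2/2$, while a route in $\F_1$ has period $P\le 2L$ and AoI at most $LP/2$. Equation \eqref{eq:exact} also quantifies their advice to spread visits evenly. For a fixed period, a second visit lowers the mean age of a location by $g(P-g)/P$, which is largest when the two gaps are equal.

Our tightness example concerns only the duplicated edge scheme, and we have not determined the worst-case ratio of the CPP scheme. In the network search game, Lidbetter \cite{lidbetter} improved the analogous factor for postman tours from 2 to $4/3$. It is natural to ask whether a similar improvement holds for the AoI of edges.

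\end{document}
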